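# Exact Minimax Rates for Limit Order Book Forecasting with Conditional Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion forecasters for limit order books compress past snapshots into a hidden state and learn a noise predictor conditioned on that state. Chen, Liu, Xu and Yang bounded the excess risk of such a model when it is trained on one exponentially $\alpha$-mixing series. We determine the minimax rate of this problem up to a constant factor, jointly in the sample size and the noise level. The rate contains no logarithm and improves both of their exponents. For a fixed noise schedule and an $m$-dimensional contractive state, it is $T^{-2a/(2a+m)}$, where $a$ is the smaller of the smoothness indices of the denoiser and the state transition. The snapshot dimension does not enter this exponent. We also remove the square-root term from their oracle inequality and show that their network estimator, suitably resized, is minimax up to logarithms.

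## 1 Introduction

A limit order book (LOB) forecaster must learn the conditional law of the next snapshot from a single dependent series. Each snapshot has many coordinates and the conditioning window is long. It therefore matters which of these dimensions determine the amount of data required.

Denoising diffusion probabilistic models (DDPMs) [2] with recurrent encoders [3] are one approach to this task. Chen et al. [1] analyze such a model, LOBGrad. Their main theorem yields, up to logarithms, the excess risk

$$
T^{-\frac{\beta}{2\beta+m+d}}+T^{-\frac{2\gamma\beta_0}{4\gamma\beta_0+q}},\qquad \beta_0=\min\{\beta,1\}. \tag{1}
$$

Here $T$ is the sample size, $d$ the snapshot dimension and $m$ the state dimension. The denoiser has smoothness $\beta$ and the encoder has smoothness $\gamma$. For a generic encoder of a window of length $s$ one has $q=sd$, and for a contractive recurrence $q=m$. No lower bound is given in [1].

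We make three contributions. (1) Under a weaker form of the assumptions of [1], we show that the minimax excess risk at a diffusion step with noise level $\sigma_k$ has the exact order

$$
\mathfrak r_k=(T\sigma_k^{d})^{-\frac{2\beta}{2\beta+m}}+T^{-\frac{2\gamma\beta_0}{2\gamma\beta_0+q}}. \tag{2}
$$

This holds when $m\le sd$, the signal coefficient is bounded below, and $T\sigma_k^d$ exceeds a power of $\log T$. (2) We prove a fast oracle inequality for the estimator of [1]. (3) We construct networks with which that estimator attains the minimax rate up to logarithms.

Section 2 discusses earlier work and Section 3 describes the model. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

## 2 Related Work

The closest result is the theorem of [1]. Two other lines of work bear on ours.

**Theory for diffusion models.** Fu et al. [4] and Tang et al. [5] obtain nearly minimax rates for conditional distributions from independent pairs with an observed covariate. The shape of the first term of (2) is already visible in the network sizes chosen in [5], which assumes smooth densities bounded below and loses logarithmic factors. Dou et al. [6] find sharp score-estimation rates across noise levels for smooth unconditional densities. Other work treats learned condition encoders [7], sequential generation [8], and discrete-time training with a noise-averaged loss [9]. Our upper bound needs no density and allows both an unknown encoder and dependent data. We know of no earlier bounds that match up to constants in this setting.

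**Learning from mixing sequences.** Fast regression rates, up to logarithms, are known for recurrent networks under $\beta$-mixing [10] and for composition classes under $\alpha$-mixing [11]. Encoder–decoder forecasters are studied in [12]. Such rates treat the noised snapshot as $d$ further covariates, which corresponds here to a first term $T^{-2\beta/(2\beta+m+d)}$. Chaining bounds that avoid a loss of effective sample size appear in [13, 14], under stronger notions of mixing.

Our proofs use the Bernstein inequality of Merlevède, Peligrad and Rio [15]. Truncating the links of a chain is a classical idea, used for example by Ossiander [16]. Our lower bound for generic encoders adapts the composition construction of Schmidt-Hieber [17].

## 3 Methodology

### 3.1 Limit Order Book Representation

We use the preprocessed snapshots of [1] and write $d$ for their $d_y$. Thus $y_t\in[-B,B]^d$, and the history is $H_{t-1}=(y_{t-s},\dots,y_{t-1})\in\mathcal H=[-B,B]^{sd}$. We observe $(H_{t-1},y_t)$ for $1\le t\le T$. The pair $(H,Y)$ has their stationary law.

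### 3.2 Encoder-conditioned DDPM

**Forward process.** Take a schedule $1>\bar\alpha_1>\dots>\bar\alpha_K>0$ and put $\sigma_k=\sqrt{1-\bar\alpha_k}$. The noised snapshot is $Y^{(k)}=\sqrt{\bar\alpha_k}\,Y+\sigma_k\varepsilon$, where $\varepsilon$ is an independent standard Gaussian vector with density $\varphi$. In units of the noise,

$$
X=Y^{(k)}/\sigma_k=\theta+\varepsilon,\qquad \theta=\sqrt{\bar\alpha_k}\,Y/\sigma_k\in Q_k=[-b_k,b_k]^d,\qquad b_k=B\sqrt{\bar\alpha_k}/\sigma_k .
$$

For a predictor $g(H,y^{(k)},k)$, write $g_k(H,x)=g(H,\sigma_kx,k)$. Let $p_k(x\mid H)$ be the conditional density of $X$. The oracle $\mathbb E[\varepsilon\mid H,X=x]$ is

$$
g_k^\star(H,x)=\frac{\mathbb E[(x-\theta)\varphi(x-\theta)\mid H]}{\mathbb E[\varphi(x-\theta)\mid H]}=-\nabla_x\log p_k(x\mid H). \tag{3}
$$

**Networks.** The classes in [1] are specified through their widths, depths and weight bound. We use the following ReLU version. On input $H=(u_1,\dots,u_s)$, the generic encoder has at most $L$ recurrent layers of width at most $V$,

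$$
a^{(l)}_j=(A_la^{(l)}_{j-1}+B_la^{(l-1)}_j+c_l)_+,\qquad a^{(0)}_j=u_j,\qquad a_0^{(l)}=0,
$$

followed by an affine readout at time $s$. The state-space encoder instead iterates $h_j=\Phi(Pu_j+h_{j-1})$ from $h_0=0$, where $\Phi$ is a ReLU network of width at most $V$ and depth at most $L$. Either output is clipped to $[-1,1]^m$.

The head is a ReLU network in $(h,y^{(k)},k)$ of width at most $W$ and depth at most $D$. Its output is clipped as specified in Section 4. All parameters are bounded by $\kappa$. We call the composite class $\mathcal G$.

### 3.3 Training

Let $N$ be uniform on $\{1,\dots,K\}$ and let $\mathcal R(g)=\mathbb E\|\varepsilon-g(H,Y^{(N)},N)\|_2^2$. The excess risk is

$$
\mathcal E(g)=\mathcal R(g)-\mathcal R(g^\star)=\frac1K\sum_{k=1}^K\mathcal E_k(g),\qquad \mathcal E_k(g)=\mathbb E\|g_k(H,X)-g^\star_k(H,X)\|_2^2 .
$$

The estimator $\widehat g$ of [1] is a measurable minimizer over $\mathcal G$ of the empirical version of $\mathcal R$, with one independent draw $(N_t,\varepsilon_t)$ per observation.

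Redrawing the noise at every optimization step corresponds, at level $k$, to the averaged objective

$$
\overline{\mathcal R}_{T,k}(g)=\frac1T\sum_{t=1}^T\int\|x-\theta_t-g_k(H_{t-1},x)\|_2^2\,\varphi(x-\theta_t)\,dx. \tag{4}
$$

Our second estimator $\widetilde g$ minimizes (4), for each $k$, over a sieve of encoder–head pairs defined in Section 5.2.

## 4 Theoretical Guarantees

**Notation.** For $a>0$ let $\ell=\lceil a\rceil-1$. The norm $\|f\|_{C^a}$ is the largest of the sup-norms of the derivatives of order at most $\ell$ and the $(a-\ell)$-Hölder seminorms of those of order $\ell$, over all coordinates of $f$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $s,d,m,B$ and the constants in the assumptions. They do not depend on $T$, $K$ or the schedule unless we say so. The notation $\widetilde O$ hides powers of $\log T$, and $T\ge3$. Finally, $r_k(x)=\lceil\operatorname{dist}_\infty(x,Q_k)\rceil$.

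**Assumption 4.1 (Statistical structure).** The process $(y_t)$ is stationary, with mixing coefficients $\alpha(n)\le c_0e^{-c_1n}$. There are a map $\Gamma^\dagger:\mathcal H\to[-1,1]^m$ and measurable maps $\bar g_k^\star$ on $[-1,1]^m\times\mathbb R^d$ such that, for almost every $H$ and all $x,k$,

$$
g^\star_k(H,x)=\bar g^\star_k(\Gamma^\dagger(H),x),\qquad \|\Gamma^\dagger\|_{C^\gamma}\le A,\qquad \|\bar g^\star_k(\cdot,x)\|_{C^\beta}\le\Lambda_k(x):=A(1+r_k(x))^\nu .
$$

Here $c_0,A,\nu\ge1$ and $c_1,\beta,\gamma>0$.

**Assumption 4.2 (Contractive state).** We have $\gamma\ge1$ and $\Gamma^\dagger(u_1,\dots,u_s)=h_s$, where $h_0=0$ and $h_j=\Phi^\dagger(P^\dagger u_j+h_{j-1})$. The entries of $P^\dagger$ and of all arguments of $\Phi^\dagger$ lie in $[-A_0,A_0]$, with $A_0\ge1$. On $[-A_0,A_0]^m$, the map $\Phi^\dagger$ has $C^\gamma$-norm at most $A$ and is $\lambda$-Lipschitz in the sup-norm, with $0<\lambda<1$.

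In the *generic case*, $\mathcal P$ is the set of laws satisfying Assumption 4.1, and $q=sd$. In the *contractive case*, $\mathcal P$ is the set of laws satisfying both assumptions, $q=m$, and $\mathcal G$ uses state-space encoders.

**Remark 4.3.** Since $\|\sigma_kx\|_\infty\le B+r_k(x)$, the structural assumption of [1] implies Assumption 4.1. We do not assume smoothness in $x$. The condition $\gamma\ge1$ in Assumption 4.2 loses nothing, because a contraction is Lipschitz.

Put $p_1=m/\beta$, $p_2=q/(\gamma\beta_0)$ and $p_0=\min\{p_1,p_2,1/2\}$.

**Theorem 4.4 (Minimax excess risk).** *In both cases, the following hold with $\mathfrak r_k$ as in (2).*

*(i) For every $k$ with $T\sigma_k^d\ge(\log T)^{2(2+p_1)/p_0}$,*

$$
\sup_{\mathcal P}\mathbb E\,\mathcal E_k(\widetilde g)\le C\,\mathfrak r_k .
$$

*(ii) Let $m\le sd$, let $A$ be sufficiently large, and fix $a_0>0$. There are $c,T_0>0$, which may also depend on $a_0$, such that*

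$$
\inf_{g}\sup_{\mathcal P}\mathbb E\,\mathcal E_k(g)\ge c\,\mathfrak r_k
$$

*whenever $T\ge T_0$, $T\sigma_k^d\ge1$ and $\bar\alpha_k\ge a_0$. The infimum is over all estimators, possibly randomized.*

**Remark 4.5.** At level $k$, the snapshot space splits into about $\sigma_k^{-d}$ cells. Each cell poses a regression problem in the $m$ state variables, which gives the first term of (2). All cells share one encoder, so the second term does not involve $\sigma_k$.

We now turn to networks. Clip each output coordinate at a level that lies between $\operatorname{ess\,sup}_H\|g_k^\star(H,x)\|_\infty$ and a constant multiple of $\Lambda_k(x)$. The level $\Lambda_k(x)$ always qualifies. For a fixed schedule, so does the level $C(1+\|y^{(k)}\|_\infty)$ of [1] when $C$ is large, by (3).

Let $r_T=2\sqrt{\log T}$. Following [1], let $\Delta_{\rm enc}$ be the least sup-norm error of an encoder for $\Gamma^\dagger$. Let $A^{\rm head}$ be the least squared sup-norm error of a head for $\bar g^\star$, over all $h$, all $k$ and $\|y^{(k)}\|_\infty\le B+r_T$. Define

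$$
\mathfrak S=((2s-1)V+W+d+1)^2(sL+D+2)^2\log((V+W)(L+D+2)).
$$

**Theorem 4.6 (Fast rate for the network estimator).** *In both cases, the following hold uniformly over $\mathcal P$, with constants that may also depend on $K$ and the clipping constant.*

*(i) If $1\le\kappa\le T^{O(1)}$, then*

$$
\mathbb E\,\mathcal E(\widehat g)\le2\inf_{g\in\mathcal G}\mathcal E(g)+\widetilde O\Big(\frac{\mathfrak S}{T}\Big)=\widetilde O\Big(\frac{\mathfrak S}{T}+A^{\rm head}+\Delta_{\rm enc}^{2\beta_0}\Big).
$$

*(ii) Suppose $T\sigma_1^d\ge1$. For a sufficiently large constant $C_1$, take $V=W=\lceil\sqrt{T\mathfrak r_1}\log^{C_1}T\rceil$, $L=D=\lceil C_1\log^2T\rceil$ and $\kappa=T^{C_1}$. Then $\mathbb E\,\mathcal E(\widehat g)=\widetilde O(\mathfrak r_1)$.*

Part (i) is the main inequality of [1] without its term $\sqrt{\mathfrak S/T}$.

Now fix the schedule, as [1] does, and let constants depend on it. Theorem 4.4 then applies to every $k$ for large $T$, with $a_0=\bar\alpha_K$. Averaging the upper bounds and using $\mathcal E\ge\mathcal E_1/K$ gives the next two statements, for $m\le sd$ and large $A$.

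**Corollary 4.7 (Generic window rate).** *In the generic case,*

$$
\inf_g\sup_{\mathcal P}\mathbb E\,\mathcal E(g)\asymp T^{-\frac{2\beta}{2\beta+m}}+T^{-\frac{2\gamma\beta_0}{2\gamma\beta_0+sd}} .
$$

**Corollary 4.8 (Hidden-state rate).** *In the contractive case, with $a=\min\{\beta,\gamma\}$,*

$$
\inf_g\sup_{\mathcal P}\mathbb E\,\mathcal E(g)\asymp T^{-\frac{2a}{2a+m}} .
$$

The laws in our lower bound also satisfy the joint smoothness condition of [1]. Both corollaries therefore hold for the classes of that paper when their Hölder radii are large enough.

For example, take the contractive case with $d=11$, $m=2$ and $\beta=\gamma=2$. The bound (1) is $T^{-2/17}$, and a fast regression rate in $m+d$ variables would be $T^{-4/17}$. The minimax rate is $T^{-2/3}$.

## 5 Proofs

### 5.1 Concentration

Let $Z_t=(H_{t-1},y_t,N_t,\varepsilon_t)$. Write $\mu f=\mathbb Ef(Z_1)$ and $\mu_Tf=T^{-1}\sum_tf(Z_t)$.

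**Lemma 5.1.** *Let $|f|\le M$, $\mu f^2\le\varsigma^2$ and $z\ge1$. With probability at least $1-2e^{-z}$,*

$$
|\mu_Tf-\mu f|\lesssim v\sqrt{z/T}+Mz\log^2T/T,
$$

*where $v^2\lesssim\varsigma^2\log T+M^2/T$ and also $v\le C_a\varsigma^{1-a}M^a$ for each $a\in(0,1)$.*

*Proof.* Given the process $(y_t)$, past and future events of $(Z_t)$ are independent. Hence $\alpha_Z(n)\le4\alpha(n-s)$ for $n>s$. Since also $\alpha_Z\le1/4$, we have $\alpha_Z(n)\le e^{-cn}$ for all $n\ge1$.

Under this condition, Theorem 2 of [15] gives

$$
\mathbb P(T|\mu_Tf-\mu f|\ge x)\le2\exp\Big(-\frac{c'x^2}{Tv^2+M^2+xM\log^2T}\Big),
$$

where $v^2=\operatorname{Var}f(Z_1)+2\sum_{n\ge1}|\operatorname{Cov}(f(Z_1),f(Z_{n+1}))|$. Inverting this gives the deviation bound.

The covariance inequality for bounded variables yields $v^2\lesssim\sum_{n\ge0}\min\{\varsigma^2,M^2e^{-cn}\}$. Splitting the sum at $n=c^{-1}\log T$ gives the first estimate of $v$. The inequality $\min\{x,y\}\le x^{1-a}y^a$ gives the second. ∎

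### 5.2 Proof of Theorem 4.4(i)

Fix $k$ and omit it from the notation. Use the version $g^\star(H,x)=\bar g^\star(\Gamma^\dagger(H),x)$ for every $H$. Put

$$
\delta=\max\{(T\sigma^d)^{-1/(2+p_1)},T^{-1/(2+p_2)}\},\qquad \mathsf H(\eta)=\sigma^{-d}\eta^{-p_1}+\eta^{-p_2}.
$$

Then $\delta\le1$ and $\delta^2\asymp\mathfrak r_k$. For $j\ge0$,

$$
\mathsf H(2^j\delta)\le2\cdot2^{-jp_0}T\delta^2,\qquad \delta^{p_0}\log^2T\lesssim1. \tag{5}
$$

The second inequality uses the hypothesis on $T\sigma^d$.

**Step 1: The sieve.** Let $\mathcal B$ be the unit ball of $C^\beta([-1,1]^m;\mathbb R^d)$, and let $\mathcal C$ be the set of encoders allowed by the assumptions. A $C^a$ ball on an $\ell$-dimensional cube has sup-norm entropy $O(\eta^{-\ell/a})$ at scale $\eta$ [19]. For each $\eta>0$ we can therefore choose:

- an $\eta$-net $\mathcal B_\eta\subset\mathcal B$ with $\log|\mathcal B_\eta|\lesssim\eta^{-p_1}$, where $\mathcal B_\eta=\{0\}$ for $\eta\ge1$;
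- an $\eta^{1/\beta_0}$-net $\mathcal C_\eta\subset\mathcal C$ with $\log|\mathcal C_\eta|\lesssim\eta^{-p_2}$.

In the contractive case, the second net comes from covering the pairs $(P,\Phi)$. If two admissible pairs are uniformly $\tau$-close, their state errors satisfy $e_j\le\tau+\lambda(dB\tau+e_{j-1})$, so $e_s\lesssim\tau$.

Let $\mathcal S_\eta$ consist of the functions

$$
g(H,x)=\Lambda(x)F_x(\Gamma(H)),\qquad \Gamma\in\mathcal C_\eta,\quad F_x\in\mathcal B_{\eta e^{r(x)}},
$$

with $x\mapsto F_x$ measurable. Define $\widetilde g$ as a minimizer of (4) over $\mathcal S_\delta$. A measurable minimizer exists. For each of the finitely many $\Gamma$ and each $x$, one minimizes the integrand over a finite set, breaking ties in a fixed order.

Set $E(x)=\Lambda(x)e^{r(x)}$ and $\|u\|_*=\sup_{H,x}\|u(H,x)\|_\infty/E(x)$. Every $F\in\mathcal B$ satisfies $\|F(h)-F(h')\|_\infty\lesssim\|h-h'\|_\infty^{\beta_0}$. Replacing the encoder and each $F_x$ by nearest net points gives

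$$
\inf_{g'\in\mathcal S_\eta}\|g-g'\|_*\lesssim\eta\qquad\text{for all } g\in\mathcal S_\delta\cup\{g^\star\}\text{ and }\eta>0. \tag{6}
$$

**Step 2: Restriction to a lattice.** We use the identity

$$
\int_{\mathbb R^d}f(x)\,dx=\int_{[0,1)^d}\sum_{x\in\zeta+\mathbb Z^d}f(x)\,d\zeta
$$

and bound the empirical process separately for each $\zeta$. This avoids covering the variation of the head between lattice points.

Fix $\zeta$, and restrict $x$ to $\zeta+\mathbb Z^d$ in this step and the next. Since $\sum_xe^{-p_1r(x)}\lesssim(1+b)^d\lesssim\sigma^{-d}$, the restriction of $\mathcal S_\eta$ has log-cardinality at most

$$
C\eta^{-p_2}+C\sum_x(\eta e^{r(x)})^{-p_1}\lesssim\mathsf H(\eta). \tag{7}
$$

For a function $u=u(H,x)$, define the following functions of $(H,\theta)$:

$$
[u]^2=\sum_x\varphi(x-\theta)\|u\|_2^2,\qquad
f_u=\sum_x\varphi(x-\theta)\big(\|x-\theta-g^\star-u\|_2^2-\|x-\theta-g^\star\|_2^2\big).
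$$

By (3), the cross term has mean zero for each $x$. Hence $\mu f_u=\mu[u]^2$.

For $\theta\in Q$ we have $r(x)\le1+\|x-\theta\|_2$, so

$$
\sum_x\varphi(x-\theta)(\|x-\theta\|_2+E(x))^2\lesssim1 .
$$

For $\|u\|_*,\|u'\|_*\le2$, the Cauchy–Schwarz inequality now gives

$$
|f_u-f_{u'}|\lesssim[u-u']\lesssim\|u-u'\|_* . \tag{8}
$$

**Step 3: Thresholded chaining.** Let $\mathcal U$ be the restriction of $\mathcal S_\delta-g^\star$ to the lattice. Its elements satisfy $\|u\|_*\le2$. We claim that, uniformly in $\zeta$,

$$
\mathbb E\max_{u\in\mathcal U}(\mu f_u-2\mu_Tf_u)\lesssim\delta^2. \tag{9}
$$

Put $\delta_j=2^j\delta$, and let $J$ be the least integer with $\delta_J\ge2$. By (6) and (7), for $1\le j\le J$ there is a map $\pi_j$ on $\mathcal U$ that takes at most $e^{C\mathsf H(\delta_j)}$ values and satisfies $\|u-\pi_ju\|_*\le\delta_j$. We take $\pi_Ju=0$. Set $u_0=u$ and, coordinatewise,

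$$
u_j=\operatorname{sign}(\pi_ju)\,(|\pi_ju|-\delta_jE)_+ ,\qquad 1\le j\le J.
$$

Each coordinate of $u_j$ lies between $0$ and the corresponding coordinate of $u$, and is within $2\delta_jE$ of the latter. Consequently,

$$
[u_j-u_{j+1}]\le[u],\qquad\|u_j-u_{j+1}\|_*\le4\delta_j .
$$

Write $f_u=\sum_{j<J}D_j$ with $D_j=f_{u_j}-f_{u_{j+1}}$, and put $\varsigma_u^2=\mu f_u$. By (8),

$$
|D_j|\lesssim\delta_j,\qquad\mu D_j^2\lesssim\varsigma_u^2 .
$$

As $u$ varies, there are at most $e^{C\mathsf H(\delta_j)}$ distinct links $D_j$. Moreover,

$$
\mathsf H(\delta_j)\ge4^{-p_2}2^{(J-j)p_2}\gtrsim J-j.
$$

For $t\ge1$, apply Lemma 5.1 to each link, with its own second moment, with $a=p_0/4$, and with $z=C't\,\mathsf H(\delta_j)$. For large $C'$, the total failure probability is at most $2\sum_{j<J}e^{-t(J-j)}\le4e^{-t}$. Outside that event, (5) and $2^J\le4/\delta$ give, for every $u\in\mathcal U$,

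$$
\begin{aligned}
|\mu_Tf_u-\mu f_u|
&\lesssim t\sum_{j<J}\Big(\varsigma_u^{1-a}(2^j\delta)^a\,2^{-jp_0/2}\delta+2^{j(1-p_0)}\delta^3\log^2T\Big)\\
&\lesssim t\big(\varsigma_u^{1-a}\delta^{1+a}+\delta^{2+p_0}\log^2T\big).
\end{aligned}
$$

By Young's inequality and (5), this gives $|\mu_Tf_u-\mu f_u|\le\varsigma_u^2/2+Ct^2\delta^2$. The maximum in (9) therefore exceeds $2Ct^2\delta^2$ with probability at most $4e^{-t}$. Integrating this tail proves (9).

**Step 4: Conclusion.** Apply (9) to $u=\widetilde g-g^\star$ and integrate over $\zeta$. For any fixed $g\in\mathcal S_\delta$, minimality of $\widetilde g$ gives

$$
\mathbb E\,\mathcal E_k(\widetilde g)\le2\,\mathbb E\big[\overline{\mathcal R}_{T,k}(\widetilde g)-\overline{\mathcal R}_{T,k}(g^\star)\big]+C\delta^2\le2\mathcal E_k(g)+C\delta^2 .
$$

By (6), some such $g$ has $\mathcal E_k(g)\lesssim\delta^2\,\mathbb E[E(X)^2]\lesssim\delta^2$. ∎

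### 5.3 Proof of Theorem 4.4(ii)

Fix $k$ and put $\rho=\min\{1,B\sqrt{a_0}\}\le b_k$. Let $R\ge3$ be a constant to be chosen in Step 2. Enumerate the points of $R\mathbb Z^d$ with sup-norm at most $b_k-\rho$ as $z_1,\dots,z_J$. Then $J\asymp b_k^d\asymp\sigma_k^{-d}$. Let $U$ be the uniform law on $\mathcal H$, and set

$$
\psi(\theta)=\operatorname{sign}(\theta_1)\mathbf 1\{\|\theta\|_\infty\le\rho\}.
$$

**Step 1: Admissible Markov chains.** Take $\Gamma\in\mathcal C$ and real functions $F_1,\dots,F_J$ with $\|F_j\|_{C^\beta}\le\eta$, where $\eta$ is a small constant. Put $a_j=F_j\circ\Gamma$. Consider the Markov chain of order $s$ whose transition density, relative to the uniform law on $[-B,B]^d$, is $w(\Gamma(H),y)$, where

$$
w(h,y)=1+\sum_jF_j(h)\,\psi(\sqrt{\bar\alpha_k}\,y/\sigma_k-z_j).
$$

The $s$-step kernel of the window process has $U$-density in $[(1-\eta)^s,(1+\eta)^s]\subset[\frac12,\frac32]$. By Doeblin's contraction, it has a stationary law with density in the same interval. The stationary chain satisfies

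$$
\alpha(n)\le(s\eta)^{\lfloor(n+s-1)/s\rfloor}\le e^{-c_1n}
$$

once $s\eta\le e^{-c_1s}$.

Next we check smoothness at an arbitrary level $k'$. Express $y$ through the variable $\theta$ of that level, and let $\pi_x$ be the law $\mathcal N(x,I)$ conditioned on $Q_{k'}$. By (3), we may take

$$
\bar g^\star_{k'}(h,x)=\frac{\int(x-\theta)\,w\,d\pi_x}{\int w\,d\pi_x}. \tag{10}
$$

A standard normal variable conditioned on an interval at distance $r$ from zero has absolute mean at most $r+1$. The numerator thus has $C^\beta$-norm in $h$ at most $\frac32(1+r_{k'}(x))$. The denominator is at least $\frac12$ and has $C^\beta$-norm at most $\frac32$. Hence the chain belongs to $\mathcal P$ for large $A$, whatever the schedule. We also obtain $\|g^\star_k\|_\infty\le3$ on $Q_k$.

For a fixed schedule, $\pi_x$ is an exponential family with a bounded sufficient statistic. Each $x$-derivative of its density is therefore bounded by a constant multiple of that density. So (10) is jointly $\beta$-Hölder in $(h,x)$, with linearly growing radius, as [1] requires.

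Finally, consider two such chains, indexed by $a=(a_j)$ and $a'=(a_j')$. The chain rule and the inequality $\mathrm{KL}\le\chi^2$ bound the divergence between the laws of the samples:

$$
\mathrm{KL}(\mathbb P_a\|\mathbb P_{a'})\le\log3+2T\max_j\|a_j-a'_j\|_\infty^2 . \tag{11}
$$

**Step 2: Separation of the oracles.** Define

$$
\varrho(g,g')^2=(2b_k)^{-d}\int\!\!\int_{Q_k}\|g_k-g'_k\|_2^2\,dx\,dU.
$$

Under each chain, $p_k(x\mid H)\gtrsim(2b_k)^{-d}$ on $Q_k$. Hence $\mathcal E_k(g)\gtrsim\varrho(g,g^\star)^2$. We show that

$$
\varrho(g^\star_a,g^\star_{a'})^2\gtrsim\frac1J\sum_j\|a_j-a'_j\|_{L^2(U)}^2 . \tag{12}
$$

Fix $H$, and let $w_a,w_{a'}$ be the two transition densities as functions of $\theta$. By (3),

$$
\Big(\int_{Q_k}w_a\,\varphi(x-\theta)\,d\theta\Big)(g^\star_a-g^\star_{a'})(x)=\int_{Q_k}(x-\theta-g^\star_{a'}(x))(w_a-w_{a'})\,\varphi(x-\theta)\,d\theta .
$$

The first factor on the left is at most $3/2$. At $x_i=z_i+e$, the first coordinate of the right side equals $\sum_j\mathsf M_{ij}(a_j-a_j')$, where

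$$
\mathsf M_{ij}=\int\big(x_i-\theta-g^\star_{a'}(x_i)\big)_1\,\psi(\theta-z_j)\,\varphi(x_i-\theta)\,d\theta .
$$

Let $c_*=\int\theta_1\psi(\theta)\varphi(\theta)\,d\theta>0$. Since $\int\psi\varphi=0$, we have $\mathsf M_{ii}=-c_*$ at $e=0$, whatever the value of $g^\star_{a'}$. That value is bounded by $3$. By continuity, there is a constant $\rho'\in(0,\rho]$ such that $\mathsf M_{ii}\le-c_*/2$ for $\|e\|_\infty\le\rho'$.

For $i\ne j$ we have $|\mathsf M_{ij}|\le Ce^{-\|z_i-z_j\|_2^2/4}$, with $C$ independent of $R$. Choose $R$ so that all off-diagonal absolute row and column sums are at most $c_*/4$. Schur's test then gives $\|\mathsf Mv\|_2\ge c_*\|v\|_2/4$.

The cubes $z_i+[-\rho',\rho']^d$ are disjoint subsets of $Q_k$. Integrating over $e$ and $H$ proves (12).

**Step 3: Reduction to testing.** Suppose that chains indexed by $\omega\in\{0,1\}^n$ satisfy

$$
\max_j\|a_j^\omega-a_j^0\|_\infty\le\xi,\qquad
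\frac1J\sum_j\|a_j^\omega-a_j^{\omega'}\|^2_{L^2(U)}\gtrsim\frac{\xi^2\|\omega-\omega'\|_1}{n},\qquad T\xi^2\le10^{-3}n, \tag{13}
$$

with $n$ large. The Varshamov–Gilbert lemma gives $n'\ge2^{n/8}$ nonzero words that are at Hamming distance at least $n/8$ from each other and from $0$.

By (12), their oracles are $c\xi$-separated in $\varrho$. By (11), their divergences from the chain $\omega=0$ are at most $0.1\log n'$. Under these two conditions, Fano's method [20, Theorem 2.5] shows that any estimator has $\varrho$-error at least $c\xi/2$, with probability bounded below, under one of the chains. The minimax risk is therefore $\gtrsim\xi^2$.

**Step 4: Three families.** We first build an affine encoder that is admissible in both cases. Let $S$ shift the coordinates of $\mathbb R^m$ cyclically by $d$ places. Let $P$ be a small positive multiple of the map that copies the first $\min\{d,m\}$ coordinates. Put $\Phi_0(v)=\frac\lambda2Sv+\frac14\mathbf 1$. The arguments $v_j=Pu_j+h_{j-1}$ of the recursion are

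$$
v_j(H)=\bar v_j\mathbf 1+\sum_{i=0}^{j-1}(\tfrac\lambda2S)^iPu_{j-i},\qquad\bar v_1=0,\quad\bar v_{j+1}=\tfrac\lambda2\bar v_j+\tfrac14 .
$$

The numbers $\bar v_j$ are distinct and lie in $[0,\frac12)$. For small $P$, the ranges of $v_1,\dots,v_s$ are thus disjoint compact subsets of $[-\frac34,\frac34]^m$. Since $m\le sd$, both $v_s$ and $\Gamma_0=\Phi_0\circ v_s$ are affine maps of rank $m$.

Given an affine surjection $\Pi:\mathbb R^{sd}\to\mathbb R^\ell$, the law of $\Pi(H)$ under $U$ has density bounded below on a small cube around $\Pi(0)$. Divide that cube into $M^\ell$ equal cells. Inside each cell, place a rescaled copy $\chi_i$ of a fixed nonzero smooth bump with values in $[0,1]$. For binary $\omega$ and each fixed $a>0$,

$$
\Big\|\sum_i\omega_i\chi_i\Big\|_{C^a}\lesssim M^a,\qquad\int(\chi_i\circ\Pi)^2\,dU\gtrsim M^{-\ell}.
$$

In the three constructions below, $c$ is a sufficiently small constant.

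*(a) The head, in both cases.* Take $\Gamma=\Pi=\Gamma_0$ and

$$
M=\lceil(T/J)^{1/(2\beta+m)}\rceil,\qquad \xi=cM^{-\beta},\qquad F_j=\xi\sum_i\omega_{ij}\chi_i .
$$

Then (13) holds with $n=JM^m\ge T^{m/(2\beta+m)}$. Since $T/J\gtrsim1$, we have $\xi^2\asymp(T\sigma_k^d)^{-2\beta/(2\beta+m)}$.

*(b) The generic encoder.* Let $\Pi$ be the identity, and take

$$
M=\lceil T^{1/(2\gamma\beta_0+sd)}\rceil,\qquad\Gamma=cM^{-\gamma}e_1\sum_i\omega_i\chi_i .
$$

For every $j$, let $F_j(h)=c|h_1|^\beta$ if $\beta\le1$, and $F_j(h)=ch_1$ otherwise. Then $a_j=\xi\sum_i\omega_i\chi_i^{\beta_0}$ with $\xi=c^{1+\beta_0}M^{-\gamma\beta_0}$. Thus (13) holds with $n=M^{sd}$, and $\xi^2$ has the order of the second term of (2).

*(c) The contractive encoder.* If $\beta\le1$, then $\gamma\beta_0\ge\beta$ and the first term of (2) dominates. So assume $\beta>1$. Take $\Pi=v_s$, with its cube disjoint from the ranges of $v_1,\dots,v_{s-1}$. Set

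$$
M=\lceil T^{1/(2\gamma+m)}\rceil,\qquad\Phi=\Phi_0+cM^{-\gamma}e_1\sum_i\omega_i\chi_i,\qquad F_j(h)=ch_1 .
$$

Because $\gamma\ge1$, the map $\Phi$ is $\lambda$-Lipschitz. The perturbation acts only at step $s$, so

$$
\Gamma=\Gamma_0+cM^{-\gamma}e_1\sum_i\omega_i\,\chi_i\circ v_s,
$$

and this encoder belongs to $\mathcal C$. Thus (13) holds with $n=M^m$ and $\xi=c^2M^{-\gamma}$. Again $\xi^2$ has the order of the second term of (2).

In each case, the larger of the two lower bounds is of order $\mathfrak r_k$. ∎

### 5.4 Proof of Theorem 4.6

**Part (i).** Let $f_g=\|\varepsilon-g\|_2^2-\|\varepsilon-g^\star\|_2^2$, so that $\mu f_g=\mathcal E(g)$. Since $r_N(X)\le1+\|\varepsilon\|_\infty$, clipping gives

$$
|f_g|\lesssim(1+\|\varepsilon\|_2)^\nu\|g-g^\star\|_2\lesssim(1+\|\varepsilon\|_2)^{2\nu}.
$$

Put $f'_g=f_g\mathbf 1\{\|\varepsilon\|_\infty\le r_T\}$. The excluded event has probability at most $2dT^{-2}$, so $\mu\sup_g|f_g-f'_g|\lesssim1/T$ by Cauchy–Schwarz. With $M=Cr_T^{2\nu}$, we have $|f_g'|\le M$ and $\mu(f_g')^2\le M\mathcal E(g)$.

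The class has $O(LV^2+DW^2)$ parameters. Its unrolled computation consists of $O(sL+D)$ affine or $1$-Lipschitz maps. By induction over these maps, the output on the retained event is Lipschitz in the parameters, with constant at most $r_T(C\kappa(V+W))^{C(sL+D)}$. A parameter grid therefore gives a uniform $1/T$-net $\mathcal G_0$ on that event, with $\log|\mathcal G_0|=\widetilde O(\mathfrak S)$.

Apply Lemma 5.1 with $z=\log|\mathcal G_0|+t$, for $t\ge1$. With probability at least $1-2e^{-t}$, every $g\in\mathcal G_0$ satisfies

$$
|\mu_Tf_g'-\mu f_g'|\le C\sqrt{\frac{M\mathcal E(g)z\log T}{T}}+\frac{CMz\log^2T}{T}\le\frac{\mathcal E(g)}2+\frac{C'Mz\log^2T}T .
$$

Passing from the net to $\mathcal G$, and from $f'_g$ to $f_g$, costs $O(M/T)$ in expectation. Hence

$$
\mathbb E\sup_{g\in\mathcal G}(\mathcal E(g)-2\mu_Tf_g)\le\widetilde O(\mathfrak S/T).
$$

Since $\widehat g$ minimizes $\mu_Tf_g$, the first inequality follows.

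For the second, compose a nearly best head with a nearly best encoder. On the retained event, the error is at most $C\sqrt{A^{\rm head}}+\widetilde O(\Delta_{\rm enc}^{\beta_0}+1/T)$, and clipping does not increase it. The excluded event contributes $O(1/T)$ to the risk. ∎

Part (ii) needs one approximation lemma.

**Lemma 5.2.** *Fix $\ell$ and $C_0$. Let $I\subset\mathbb Z^\ell$ be a box containing $0$, and let $G(z)=\operatorname{Re}\sum_{l\in I}c_le^{\mathrm i\langle l,z\rangle}$ with $|I|,|c_l|\le T^{C_0}$. There is a ReLU network of width $O(\sqrt{|I|})$, depth $O(\log^2T)$ and weights bounded by $T^{O(1)}$ that approximates $G$ within $T^{-C_0}$ on $\|z\|_\infty\le T^{C_0}$.*

*Proof.* By [18, Section III], for $R\ge2$ and $\tau<1/2$, multiplication on $[-R,R]^2$ and the cosine on $[-R,R]$ can be approximated within $\tau$ by ReLU networks of bounded width, bounded weights and depth $O(\log^2(R/\tau))$.

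Perform division with remainder in each coordinate, using the square root of the side length, rounded up, as divisor. This writes each $l\in I$ uniquely as $l'+l''$, where $l'$ and $l''$ range over sets of size $O(\sqrt{|I|})$. With $c_l=0$ outside $I$,

$$
G(z)=\operatorname{Re}\sum_{l'}e^{\mathrm i\langle l',z\rangle}\sum_{l''}c_{l'+l''}e^{\mathrm i\langle l'',z\rangle}.
$$

Compute the $O(\sqrt{|I|})$ sines and cosines in parallel. One affine layer forms all the inner sums. Then perform $O(\sqrt{|I|})$ multiplications and add the results. All magnitudes and error amplifications are polynomial in $T$, so accuracy $\tau=T^{-C}$ suffices for each unit. ∎

We also use Jackson's theorem in the following form. On a fixed cube in $\mathbb R^\ell$, there are linear operators $\mathcal J_M$ with

$$
\|F-\mathcal J_MF\|_\infty\lesssim M^{-a}\|F\|_{C^a}.
$$

Each $\mathcal J_MF$ is a trigonometric polynomial of fixed period, with $O(M^\ell)$ frequencies in a box and coefficients $O(\|F\|_{C^a})$. One obtains these operators from a bounded linear periodic extension followed by a de la Vallée Poussin mean.

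**Part (ii).** Take $\delta$ from Section 5.2 with $k=1$. Then $\sigma_k^{-d}\delta^{-p_1}\le T\delta^2$ for every $k$, and $\delta^{-p_2}\le T\delta^2$. The chosen sizes give $\mathfrak S=\widetilde O(T\delta^2)$. By part (i), it suffices to find $g\in\mathcal G$ with $\mathcal E(g)=\widetilde O(\delta^2)$.

*The encoder.* Apply $\mathcal J_M$, with $M=\lceil\delta^{-1/(\gamma\beta_0)}\rceil$, to $\Gamma^\dagger$ in the generic case and to $\Phi^\dagger$ in the contractive case. Lemma 5.2 gives a network with error $O(\delta^{1/\beta_0})$ and width $O(\delta^{-p_2/2})=O(\sqrt{T\delta^2})$.

In the generic case, one recurrent layer stores the nonnegative vectors $u_j+B\mathbf 1$ in a shift register. The remaining layers run this network with zero recurrent weights.

In the contractive case, use $P=P^\dagger$ and precede the network by clipping to $[-A_0,A_0]^m$. The state errors satisfy $e_j\le C\delta^{1/\beta_0}+\lambda e_{j-1}$. In both cases, the encoder error is $O(\delta^{1/\beta_0})$.

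*Smoothness in $x$.* Fix $k$ and a history $H$ at which the factorization holds. Let $R=b_k+r_T$, and let $\bar\Lambda=\widetilde O(1)$ be the maximum of $\Lambda_k$ on $[-R-3,R+3]^d$. The density $p=p_k(\cdot\mid H)$ is entire. For $\|x\|_\infty\le R+2$ and $t\in\mathbb C^d$,

$$
\frac{p(x+t)}{p(x)}=e^{-\sum_it_i^2/2}\;\mathbb E_x\,e^{-\sum_it_i\varepsilon_i},
$$

where $\mathbb E_x$ denotes expectation given $H$ and $X=x$.

By (3), the left side is at most $e$ for $t=\pm e_i/\bar\Lambda$. Hence $\mathbb E_xe^{|\varepsilon_i|/\bar\Lambda}\le2e^{3/2}$. For $\|t\|_\infty\le c/\bar\Lambda$ with $cd\le1$, Hölder's inequality gives

$$
\big|\mathbb E_xe^{-\sum_it_i\varepsilon_i}-1\big|\le(2e^{3/2})^{cd}-1 .
$$

For small $c$, it follows that $|p(x+t)/p(x)-1|\le1/2$ on this polydisc. The logarithm of the ratio is therefore holomorphic and bounded there. Cauchy's estimate yields

$$
\|\partial_i^ng^\star_k(H,x)\|_\infty\le(C\bar\Lambda)^{n+1}n!\qquad(n\ge0). \tag{14}
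$$

*The head.* Convolve the indicator of $[-R-1,R+1]^d$ with a fixed mollifier of Gevrey order $2$ supported in $(-1,1)^d$. The resulting cutoff $\chi$ equals $1$ on $[-R,R]^d$ and satisfies $|\partial_i^n\chi|\le C^{n+1}n!^2$.

Expand $\chi(x)\bar g^\star_k(h,x)$ in a Fourier series in $x$ with period $2(R+2)$. At $h=\Gamma^\dagger(H)$, use (14), Leibniz's rule and $n$ integrations by parts. The coefficient at $l\ne0$ is then at most

$$
C\bar\Lambda\,(C\bar\Lambda Rn^2/\|l\|_\infty)^n .
$$

Take $n=d+1+\lceil\log^2T\rceil$ and $\Omega=\lceil2C\bar\Lambda Rn^2\rceil=\widetilde O(1/\sigma_k)$. Let $G_k(h,x)$ be the partial sum over $\|l\|_\infty\le\Omega$. Summing the remaining coefficients gives

$$
\|G_k(\Gamma^\dagger(H),x)-g^\star_k(H,x)\|_\infty\lesssim\bar\Lambda\Omega^d2^{-n}\lesssim1/T\qquad(\|x\|_\infty\le R). \tag{15}
$$

The Dirichlet kernel has $L^1$-norm $O(\log^d\Omega)$. Assumption 4.1 therefore gives

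$$
\sup_x\|G_k(\cdot,x)\|_{C^\beta}=\widetilde O(1). \tag{16}
$$

Apply $\mathcal J_M$ to $G_k$ in the variable $h$, with $M=\lceil\delta^{-1/\beta}\rceil$. By linearity, the result is a trigonometric polynomial in $(h,x)$ with

$$
O(M^m\Omega^d)=\widetilde O(\sigma_k^{-d}\delta^{-p_1})=\widetilde O(T\delta^2)
$$

frequencies. By (16), it is within $\widetilde O(\delta)$ of $G_k$.

Substitute $x=y^{(k)}/\sigma_k$, noting that $1/\sigma_k\le T$, and apply Lemma 5.2. Run the $K$ resulting networks in parallel. Multiply the output of network $k'$ by $(1-|k-k'|)_+$, to accuracy $1/T$, and add. This is a head of the stated size.

Compose this head with the encoder above. By (16), the encoder error changes $G_k$ by $\widetilde O(\delta)$. Together with (15), the total error is $\widetilde O(\delta)$ whenever $\|\varepsilon\|_\infty\le r_T$. After clipping, the complementary event contributes $O(1/T)$ to the risk. Thus $\mathcal E(g)=\widetilde O(\delta^2)$. ∎

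## 6 Conclusion

We have determined the minimax excess risk of encoder-conditioned DDPMs in both settings of [1]. Exponential $\alpha$-mixing causes no logarithmic loss. The dimension of the noised snapshot affects the order of the risk only through the effective sample size $T\sigma_k^d$.

Some questions remain. The estimator that attains the exact rate uses the class parameters and an exhaustive search, while our guarantee for ReLU networks loses logarithmic factors. When $T\sigma_k^d$ lies between $1$ and the threshold in Theorem 4.4(i), the same proof matches the lower bound only within a factor $\log^2T$. As in [1], the results concern one-step noise prediction and do not cover autoregressive rollouts.
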